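\documentclass[10pt,pra,twocolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\tr}{\mathop{\mathrm{tr}}\nolimits}
\newcommand{\id}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\inp}[2]{\langle#1|#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{Exponentially long commitments in the bounded-storage model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two-party cryptography is possible whenever the adversary must give up a constant fraction of the transmitted qubits. We ask how much cryptography a given transmission can support. For every $\delta>0$ and all large $n$ and $d$, we show that $n$ noiseless pulses of dimension $d$ yield a commitment to $nd\,(\log(1/\nu)-\delta)$ bits, secure against an unrestricted receiver and a committer who can store a fraction $0<\nu<1$ of the pulses. This length is exponential in the number of qubits per pulse. The error is exponentially small in $n$, uniformly in $d$. The honest parties need no quantum memory, and their classical communication is polynomial in $n$ and $d$. The rate $d\log(1/\nu)$ is optimal to leading order in $d$ among protocols in which the honest committer handles the pulses one at a time, before a single waiting time. As an application, one setup under a storage bound, with a number of qubits polynomial in that bound, the security parameter and $\log L$, suffices for $L$ oblivious transfers. These are generated later, by further quantum communication, when no storage bound need hold.
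\end{abstract}

\maketitle

\section{Introduction}

A commitment lets Bob fix a string, such as a sealed bid, and disclose it to Alice at a later time. Until then Alice should learn nothing about it, and Bob should be unable to change it. Quantum communication alone cannot provide both guarantees~\cite{mayers,lochau}. It can if the cheating party has limited quantum memory~\cite{dfss,dfrss,kww}.

In the bounded-storage model a protocol contains a waiting time $\Delta t$, through which the adversary can carry any amount of classical information but only $q$ qubits. At all other times he is unrestricted. If the protocol uses $n$ pulses of dimension $d$, that is $N=n\log d$ qubits, we write $q=\nu N$ and call $\nu$ the storage rate. All logarithms are binary.

The range of tolerable storage rates is known. Mandayam and Wehner~\cite{mw} reached every $\nu<1$ by encoding in $d+1$ mutually unbiased bases (MUBs) with $d$ large. Dupuis, Fawzi and Wehner~\cite{dfw} then showed that BB84 qubits already tolerate $q=N-O(\log^2N)$. For deciding whether security is possible, high-dimensional pulses are therefore unnecessary.

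This leaves open how much one can obtain from the pulses. To our knowledge, all earlier protocols in the model commit to $O(N)$ bits~\cite{dfss,dfrss,kww,gl}. There are good reasons to expect this to be the limit: $N$ qubits carry at most $N$ bits, and neither commitments~\cite{wthr} nor oblivious transfers~\cite{ww} can be grown once they have been made. We show that the limit is exponentially larger, and that high-dimensional measurements reach it.

\subsection{Results}

Let $C(d,\nu)$ be the largest number of bits per pulse to which Bob can commit, with error tending to zero as $n\to\infty$. Here the channels are noiseless, classical communication is free, all pulses precede a single waiting time, and honest Bob measures or prepares them one at a time. We prove that for every $0<\nu<1$,
\begin{equation}\label{eq:main}
\lim_{d\to\infty}\frac{C(d,\nu)}{d}=\log\frac1\nu\ .
\end{equation}
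A pulse of $\log d$ qubits thus binds Bob to a number of bits proportional to $d$. The constant vanishes exactly at the threshold $\nu=1$ of~\cite{mw}. In contrast, no classical processing of BB84, six-state or MUB encodings gives more than $O(\log d)$ bits per pulse.

The error of our protocol is $2^{-cn}$, with $c$ independent of $d$. At any fixed $\nu<1$, a string of $\ell$ bits can therefore be committed with error $2^{-\kappa}$ using $O(\kappa\log\ell)$ qubits. At a fixed small error, the longest string that $N$ qubits can bind has length $2^{\Theta(N)}$. This remains true if honest Bob may process all the qubits jointly, as long as he is classical from the waiting time on. Only quantum communication is saved: the classical messages are at least as long as the string.

Finally, we obtain $L$ oblivious transfers from a setup of $O(kq+k^3)$ qubits, where $k=O(\kappa+\log L)$. The transfers are generated at a later date from $kL$ BB84 qubits, and the storage bound is needed only during the setup. A short transmission today can thus secure a much larger computation at a time when quantum memory has become abundant.

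Long commitments have been studied under other assumptions. Kent~\cite{kent} used nearly orthogonal states to commit to long strings without a storage bound, necessarily with weaker security: the receiver learns part of the string. A trusted Gaussian channel has infinite commitment capacity~\cite{nbsi}. We use no trusted noise, and require the entire string to be hidden and fixed.

\subsection{Techniques}

As in~\cite{dfss}, Bob commits through his choice of measurement bases. We let him choose among exponentially many bases for each pulse. Alice can then no longer hope to have used the same basis. Instead she checks that his outcomes have unusually large overlap with her states. This is a heavy-output test~\cite{ac}. A related cross-entropy test on a Haar-random state is known to require exponentially many bits of classical communication~\cite{kretschmer}.

Our main technical result counts the openings that remain available when Bob keeps $\nu n\log d$ qubits. We enlarge the subspace he has stored by local operators, in the spirit of the quantum blowing-up lemma~\cite{ow}, using a polynomial of the type found in~\cite{kls,bcwz}. We then apply an entropy chain rule, as Hayden, Jozsa and Winter~\cite{hjw} did to trade bits against qubits in data compression. The estimates have to be uniform in $d$. Two rounds of hashing, as in Damg{\aa}rd, Kilian and Salvail~\cite{dks}, reduce the available openings to one.

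For the matching upper bound we construct a weak measurement that lets Bob compress any honest pulse-by-pulse strategy into his memory. The attack is completed by the argument of Winkler, Tomamichel, Hengl and Renner~\cite{wthr}. Oblivious transfer follows from the protocol of Bennett, Brassard, Cr\'epeau and Skubiszewska~\cite{bbcs}, with many measurement results bundled into each commitment as in~\cite{ww}.

\section{String commitment}\label{sec:com}

An $(\ell,\eps)$-commitment has a commit phase, in which Bob inputs $m\in\{0,1\}^\ell$, and an opening phase, in which Alice either accepts a string or rejects. Up to error $\eps$, honest openings succeed, the commit phase reveals nothing about $m$, and a dishonest Bob can open only a string $M^*$ that was fixed in the commit phase. Appendix~\ref{app:com} gives the formal definition.

\subsection{Protocol}

We use a finite family of orthonormal bases $\{\ket{\theta,x}\}_{x\in[d]}$ of $\mathbb{C}^d$, indexed by $\theta\in\Theta$. For $z=(\theta^n,x^n)$ we write $\ket{z_i}=\ket{\theta_i,x_i}$ and $\ket z=\bigotimes_i\ket{z_i}$. The protocol has a tolerance $\gamma>0$ and an integer parameter $R$, both chosen below. Put
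\begin{align*}
b_1&=\lceil n\log|\Theta|\rceil-R\ , & t&=b_1+n+1\ ,\\
b_2&=\lceil2\log t\rceil+n\ , & \ell&=R-b_2-2n-1\ ,\\
a_0&=(1-1/d)^d\ , & a_1&=(1-1/d)^{d-1}\ .
\end{align*}

\medskip\noindent\textbf{Protocol 1: String commitment}
\begin{enumerate}
\item \textbf{Alice:} Sends $n$ independent Haar-random states $\ket{\phi_1},\dots,\ket{\phi_n}\in\mathbb{C}^d$.
\item \textbf{Bob:} Picks $\theta^n\in\Theta^n$ uniformly. He measures pulse $i$ on arrival in basis $\theta_i$, with outcome $x_i$.
\item[] \emph{The waiting time $\Delta t$ elapses.}
\item \textbf{Alice:} Sends a random $t$-wise independent function $g_1:\Theta^n\to\{0,1\}^{b_1}$. Bob returns $g_1(\theta^n)$.
\item \textbf{Alice:} Sends a random two-universal function $g_2:\Theta^n\to\{0,1\}^{b_2}$. Bob returns $g_2(\theta^n)$.
\item \textbf{Bob:} Sends a random two-universal function $f:\Theta^n\to\{0,1\}^\ell$ and $\tilde m=m\oplus f(\theta^n)$.
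\item[] \textbf{Opening:} Bob sends $z=(\theta^n,x^n)$. Alice checks both hash values, and tests that $|\inp{\phi_i}{z_i}|^2\ge1/d$ for at least $(a_0+a_1(1-\gamma/2))n$ indices $i$. If all checks pass, she accepts $\tilde m\oplus f(\theta^n)$.
\end{enumerate}

\begin{theorem}\label{thm:com}
For all $0<\nu<1$ and $\delta>0$ there are $c>0$, $n_0$ and $d_0$ such that the following holds for all $n\ge n_0$ and $d\ge d_0$. With a suitable family of bases and suitable parameters, Protocol~1 over a noiseless channel is an $(\ell,2^{-cn})$-commitment against storage of $\nu n\log d$ qubits, where
\begin{equation}\label{eq:len}
\ell\ge nd\left(\log\frac1\nu-\delta\right).
\end{equation}
The same holds with $\ell\ge(1-\nu)nd/3$ for the explicit family
\begin{equation}\label{eq:signs}
\ket{\theta,x}=\frac1{\sqrt d}\sum_{j=1}^d\theta_j\,e^{2\pi ijx/d}\ket j\ ,\qquad\theta\in\{\pm1\}^d .
\end{equation}
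In both cases the classical communication is polynomial in $n$ and $d$.
\end{theorem}

For a photon in $d$ modes, the measurement~\eqref{eq:signs} consists of a random phase mask, a Fourier transform and photodetection.

We first work out what Alice's test does. For a unit vector $\psi$ and Haar-random $\phi$, the overlap $u=|\inp\phi\psi|^2$ satisfies $\Pr[u\ge y]=(1-y)^{d-1}$. Hence $\Pr[u\ge1/d]=a_1$ and $d\,\E[u\,1_{u\ge1/d}]=a_0+a_1$. By unitary invariance these two numbers determine the operator
\begin{equation}\label{eq:click}
d\,\E_\phi\big[\proj\phi\,1_{u\ge1/d}\big]=a_0\id+a_1\proj\psi\ .
\end{equation}
Let $\ket{\phi^n}=\bigotimes_i\ket{\phi_i}$ and define
\begin{align*}
V_z&=d^n\,\E\big[\proj{\phi^n}\,1_{z\text{ passes the test}}\big]\ ,\\
F_{z,J}&=\bigotimes_{i\in J}(\id-\proj{z_i})\otimes\bigotimes_{i\notin J}\proj{z_i}\ ,\\
Q_z&=\sum_{|J|\le\gamma n}F_{z,J}\ ,
\end{align*}
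where $J\subseteq[n]$. By~\eqref{eq:click}, $V_z$ is a linear combination of the projectors $F_{z,J}$. The coefficient of $F_{z,J}$ is the probability that a sum of $n$ independent bits with total mean $(a_0+a_1)n-a_1|J|$ reaches Alice's threshold. Since $a_1\ge1/e$, Hoeffding's inequality gives
\begin{equation}\label{eq:test}
\bra zV_z\ket z\ge1-e^{-\gamma^2n/15},\quad V_z\le Q_z+e^{-\gamma^2n/15}\,\id\ .
\end{equation}
Given honest Bob's record $z$, Alice accepts with probability $\bra zV_z\ket z$. The protocol is therefore correct.

\subsection{Security against dishonest Bob}

We need the basis vectors to be rarely close to any given small subspace. Let $r=\lceil d/\log d\rceil$. Call the family \emph{$(s,\Gamma)$-spread} if there is a $\tau>0$ such that, for every projector $P$ of rank $r$,
\begin{equation}\label{eq:spread}
\E_{\theta,x}\exp\big(\tau\,[\,s-\bra{\theta,x}(\id-P)\ket{\theta,x}\,]\big)\le2^{-\Gamma},
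\end{equation}
where $\theta$ and $x$ are uniform. The next two lemmas are proved in Appendix~\ref{app:com}.

\begin{lemma}\label{lem:count}
For $0<\nu<s<1$ there are $\gamma>0$, $n_0$ and $d_0$ with the following property. Let $n\ge n_0$ and $d\ge d_0$, and let the family be $(s,\Gamma)$-spread. If $\Pi$ is a projector on $(\mathbb{C}^d)^{\otimes n}$ of rank at most $d^{\nu n}$, then
\[
\cZ(\Pi)=\{z:\|Q_z\Pi\|^2>2^{-\gamma n}\}
\]
has at most $(d|\Theta|)^n2^{-\Gamma n}$ elements.
\end{lemma}

\begin{lemma}\label{lem:families}
Fix $0<s<1$. There are $(s,\Gamma)$-spread families with $\log|\Theta|=O(d^2\log d)$ and $\Gamma=d\log(1/s)-o(d)$. The family~\eqref{eq:signs} is $(s,\Gamma)$-spread with $\Gamma=\frac{\log e}{4}(1-s)d-r/2$.
\end{lemma}

Take $s$ slightly larger than $\nu$, take $\gamma$ from Lemma~\ref{lem:count}, and set $R=\lfloor n(\Gamma-\log d)\rfloor$. Lemma~\ref{lem:count} with $\Pi=\proj z$ shows that $b_1\ge0$. We have
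\[
\ell\ge n(\Gamma-\log d-3)-2\log t-3\ ,
\]
and $t\le n\cdot\mathrm{poly}(d)$. Since $(\log e)/4>1/3$, this gives both lengths in Theorem~\ref{thm:com}. Standard polynomial hash families give the bound on classical communication.

Now consider any attack. Bob's encoding into his memory has Kraus operators $K_\lambda$ of rank at most $d^{\nu n}$, with $\sum_\lambda K_\lambda^\dagger K_\lambda=\id$. We may let him keep the full index $\lambda$ as classical information. Let $\Pi_\lambda$ project onto the range of $K_\lambda^\dagger$, and let $\cL_\lambda$ be the set of strings $\theta^n$ that occur in some $z\in\cZ(\Pi_\lambda)$. Lemma~\ref{lem:count} gives $|\cL_\lambda|\le2^{b_1}$.

First, Bob is unlikely to open a string outside this list. Alice's later messages do not depend on $\phi^n$. His opening is therefore the outcome of some POVM $\{M^\lambda_z\}$ on his memory, whatever resources he has after the waiting time. The probability that he passes the test with $\theta^n\notin\cL_\lambda$ is
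\begin{equation}\label{eq:outside}
d^{-n}\sum_\lambda\sum_{z:\,\theta^n\notin\cL_\lambda}\tr\big(K_\lambda^\dagger M_z^\lambda K_\lambda\,\Pi_\lambda V_z\Pi_\lambda\big)\ .
\end{equation}
For each $z$ in this sum,~\eqref{eq:test} gives $\|\Pi_\lambda V_z\Pi_\lambda\|\le2^{-\gamma n}+e^{-\gamma^2n/15}$. The operators $K_\lambda^\dagger M_z^\lambda K_\lambda$ sum to at most $\id$, so~\eqref{eq:outside} obeys the same bound.

Second, the hash values leave at most one element of the list. The function $g_1$ is independent of $\lambda$. The probability that it maps some $t$ elements of $\cL_\lambda$ to a common value is at most
\[
2^{b_1}\binom{2^{b_1}}{t}2^{-b_1t}\le\frac{2^{b_1}}{t!}\le2^{-n}.
\]
Otherwise fewer than $t$ elements agree with Bob's first reply, whatever it is. Since $g_2$ is drawn after that reply, it is injective on them except with probability $t^22^{-b_2}\le2^{-n}$.

Let $\theta^*$ be the element of $\cL_\lambda$ that agrees with both replies, or a default string if there is not exactly one. Put $M^*=\tilde m\oplus f(\theta^*)$. This is a function of $\lambda$ and the commit messages. Alice accepts a different string with probability at most
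\[
2^{1-n}+2^{-\gamma n}+e^{-\gamma^2n/15},
\]
which does not depend on $d$.

\subsection{Security against dishonest Alice}

Alice may send arbitrary states and remain entangled with them. Bob does not use $x^n$ in the commit phase, so her system before step~5 depends on $\theta^n$ only through his $b_1+b_2$ reply bits. Her probability of guessing $\theta^n$ is at most
\[
2^{b_1+b_2}|\Theta|^{-n}\le2^{-\ell-2n}.
\]
By privacy amplification~\cite{renner}, $f(\theta^n)$ is within trace distance $2^{-n-1}$ of a uniform string independent of her system and of $f$. Her states for any two inputs are thus $2^{-n}$-close. This proves Theorem~\ref{thm:com}.

\section{Limits on the length}\label{sec:limits}

We now consider arbitrary finite interactive protocols in which $N$ qubits are sent, in either direction, before a single waiting time. Classical messages may be sent at any time. Honest Alice has no input and may perform any quantum operations. Honest Bob is classical from the waiting time on. We call such a protocol \emph{admissible}.

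An admissible protocol is \emph{pulse-by-pulse} if the qubits form $n$ pulses of dimension $d$, and honest Bob's only quantum operations are to measure each incoming pulse on arrival and to prepare each outgoing pulse separately. His choices may depend on all his classical data. Protocol~1 is of this kind.

\begin{theorem}\label{thm:limit}
Consider an admissible $(\ell,\eps)$-commitment with $\eps\le1/100$.
\begin{enumerate}
\item[(i)] Even if dishonest Bob has no quantum storage, $\ell<9\cdot2^N+N+14$.
\item[(ii)] Suppose the protocol is pulse-by-pulse, and all of Bob's prepared states and POVM elements are multiples of $K$ fixed rank-one projectors. Then, even if dishonest Bob has no quantum storage, $\ell<n\log(Kd)+14$.
\item[(iii)] Suppose the protocol is pulse-by-pulse and secure at storage rate $\nu<1$. If $s=\nu-1/\log d-2/\sqrt n$ is positive, then
\[
\ell<n(d-1)\log\frac1s+n\log d+14\ .
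\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:limits}. For (iii), Bob runs the honest protocol in superposition. For each pulse he records only a random direction that has fidelity at least $1-s$ with his true outcome. This lets him compress his state to about $sn$ pulses. It confines each outcome only to a cap of measure $s^{d-1}$, and so fixes no more than $(d-1)\log(1/s)$ bits per pulse.

Part (ii) with $K=d(d+1)$ covers the MUB encoding of~\cite{mw}, whichever party commits. Part (iii) and Theorem~\ref{thm:com} together prove~\eqref{eq:main}. Part (i) gives the following.

\begin{corollary}
Fix $0<\nu<1$ and $0<\eps\le1/100$. There is a $c'>0$ such that, for large $N$, the greatest length of an admissible commitment with $N$ qubits, error $\eps$ and storage rate $\nu$ lies between $2^{c'N}$ and $2^{N+4}$.
\end{corollary}

\begin{proof}
For the lower bound, apply Theorem~\ref{thm:com} at rate $(1+\nu)/2$, with $n$ a large constant and $d=2^{\lfloor N/n\rfloor}$.
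\end{proof}

\section{Oblivious transfer}\label{sec:ot}

In a randomized oblivious transfer Alice receives two random bits $S_0,S_1$, and Bob receives a random bit $C$ together with $S_C$. Alice must not learn $C$, and Bob must not learn $S_{1-C}$. Sufficiently many such transfers allow any two-party computation~\cite{kilian}. Appendix~\ref{app:ot} defines security for $L$ transfers jointly.

The setup consists of $k$ independent runs of steps~1 and~2 of Protocol~1, followed by one common waiting time. It leaves the honest parties with classical data only. At any later date they run the following protocol, in which neither party is restricted.

\medskip\noindent\textbf{Protocol 2: $L$ oblivious transfers}
\begin{enumerate}
\item \textbf{Alice:} Sends an $L\times k$ array of BB84 qubits, encoding random bits $y_{ij}$ in random bases $\alpha_{ij}$.
\item \textbf{Bob:} Measures them in random bases $\hat\alpha_{ij}$, with outcomes $\hat y_{ij}$. He completes run $j$ of Protocol~1 to commit to his bases and outcomes in column $j$.
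\item \textbf{Alice:} Has him open a uniformly random set $\cT\subseteq[k]$ of columns. She aborts if an opening fails, or if an opened entry has $\hat\alpha_{ij}=\alpha_{ij}$ and $\hat y_{ij}\ne y_{ij}$. Otherwise she announces her bases.
\item \textbf{Bob:} For each row $i$, picks a random bit $C_i$ and sends the partition $(I^i_0,I^i_1)$ of $[k]\setminus\cT$ in which $I^i_{C_i}$ consists of the positions where the bases agree.
\item \textbf{Outputs:} Alice outputs $S^i_b=\bigoplus_{j\in I^i_b}y_{ij}$ for $b=0,1$. Bob outputs $C_i$ and $Y_i=\bigoplus_{j\in I^i_{C_i}}\hat y_{ij}$.
\end{enumerate}

\begin{theorem}\label{thm:ot}
For all positive integers $q$, $L$ and $\kappa$, there are $k=O(\kappa+\log L)$ and a setup of $O(kq+k^3)$ qubits after which Protocol~2 implements $L$ randomized oblivious transfers with error $2^{-\kappa}$. The channels are assumed noiseless. The only restriction on a dishonest party is that Bob stores at most $q$ qubits during the waiting time of the setup.
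\end{theorem}

\subsection{Security against dishonest Alice}

From Alice's point of view, Bob could postpone choosing the content of a commitment until he opens it. He could then leave the unopened columns unmeasured until he knows her bases. In that version of the protocol his messages do not depend on the bits $C_i$.

\subsection{Security against dishonest Bob}

Our proof of binding holds however much memory Bob acquires after the setup. His claimed outcomes are therefore fixed before Alice picks $\cT$. Passing her test forces him to have measured almost every position of every row, which makes one parity in each row random to him. Appendix~\ref{app:ot} gives both arguments in full.

\section{Conclusion}

A bound on quantum storage can bind a party to exponentially more bits than the transmitted qubits could carry. For pulse-by-pulse protocols the optimal length is $d\log(1/\nu)$ bits per pulse, to leading order in $d$. These long commitments allow a storage bound that holds once, for a short transmission, to support a very large number of later oblivious transfers.

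We have not determined $C(d,\nu)$ at fixed $d$, or the effect of noise on the honest channel. The dependence on the error for general protocols is also open. Our protocol gives $\log\ell=\Omega(N/\kappa)$ at error $2^{-\kappa}$ when $N/\kappa$ is large, while our upper bound is $\log\ell\le N+4$. It would be interesting to know whether both the length and the inverse error can be exponential in $N$.

\appendix

\section{String commitment}\label{app:com}

We use a binding condition of the type introduced in~\cite{dfrss}.

\begin{definition}
A protocol is an \emph{$(\ell,\eps)$-commitment against storage of $q$ qubits} if it has the following properties.

\textbf{Correctness:} If both parties are honest, then for every $m\in\{0,1\}^\ell$ Alice accepts $m$ with probability at least $1-\eps$.

\textbf{Security for Bob:} For every strategy of Alice, her states at the end of the commit phase for any two inputs are within trace distance $\eps$.

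\textbf{Security for Alice:} Consider any commit strategy of Bob whose quantum memory has dimension at most $2^q$ during the waiting time. The resulting joint state has an extension by a classical variable $M^*$ such that, for every opening strategy, Alice accepts a string other than $M^*$ with probability at most $\eps$.
\end{definition}

\subsection{Counting the openings}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Put $\beta=(s-\nu)/12$. We write $h$ for the binary entropy, $S$ for the von Neumann entropy, and $\cS$ for the range of $\Pi$.

\emph{Step 1: a polynomial.} Since $h(\alpha)=o(\sqrt\alpha)$ as $\alpha\to0$, we can fix $0<\alpha<\beta$ with $h(\alpha)<\beta\log(1+2\sqrt\alpha)$. Let $a=\lceil\alpha n\rceil$ and $b=\lfloor\beta n\rfloor$. With $\mathsf T_b$ the Chebyshev polynomial of degree $b$, define
\[
p(y)=\frac{\mathsf T_b\big(\frac{n+a-2y}{n-a}\big)}{\mathsf T_b\big(\frac{n+a}{n-a}\big)}\prod_{j=1}^a\Big(1-\frac yj\Big).
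\]
Then $p(0)=1$, and $p$ vanishes at $1,\dots,a$. For integers $a<y\le n$, the numerator has modulus at most $1$ and the product has modulus $\binom{y-1}a\le\binom na$. The denominator is at least
\[
\frac12\left(\frac{\sqrt n+\sqrt a}{\sqrt n-\sqrt a}\right)^b\ge\frac12(1+2\sqrt\alpha)^b .
\]
Hence there is an $\omega>0$, depending only on $\beta$, such that for large $n$
\begin{equation}\label{eq:poly}
\deg p\le2\beta n\ ,\qquad|p(y)|\le2^{-\omega n}\quad(y=1,\dots,n).
\end{equation}
Fix $0<\gamma\le\beta$ with $\gamma+h(\gamma)\le\omega$.

\emph{Step 2: enlarging the subspace.} Let $\cS^+$ be spanned by the vectors $Ow$, where $w\in\cS$ and $O$ acts on at most $3\beta n$ pulses. Then
\[
\dim\cS^+\le2^nd^{6\beta n}d^{\nu n}=2^nd^{(\nu+s)n/2}.
\]
We claim that for every $z\in\cZ(\Pi)$, the vector $\ket z$ is within distance $2^{-\omega n/2}$ of $\cS^+$.

Choose a unit vector $w\in\cS$ with $\|Q_zw\|^2>2^{-\gamma n}$. There are at most $2^{h(\gamma)n}$ sets $J$ of size at most $\gamma n$. For one of them, $\eta=\|F_{z,J}w\|\ge2^{-\omega n/2}$. Write $F_{z,J}w=\eta\ket\xi\otimes\ket{z_{J^c}}$, where $\xi$ is a unit vector on the pulses in $J$, and put
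\[
w'=(\ket{z_J}\bra\xi\otimes\id)\,w\ .
\]
Then $\|w'\|\le1$ and $\inp z{w'}=\eta$.

Let $H=\sum_i(\id-\proj{z_i})$, where term $i$ acts on pulse $i$. Its kernel is spanned by $\ket z$, and its other eigenvalues are $1,\dots,n$. By~\eqref{eq:poly},
\[
\big\|\eta^{-1}p(H)w'-\ket z\big\|\le\eta^{-1}2^{-\omega n}\le2^{-\omega n/2}.
\]
Since $p(H)$ is a sum of operators on at most $2\beta n$ pulses each, $p(H)w'$ lies in $\cS^+$. This proves the claim.

\emph{Step 3: entropy.} Assume that $\cZ(\Pi)$ is nonempty. Let $Z=(Z_1,\dots,Z_n)$ be uniform on it, and let $\rho=\E\proj Z$. By Step~2, $\rho$ has weight at most $2^{-\omega n}$ outside $\cS^+$. Pinching does not decrease entropy, so
\begin{equation}\label{eq:entropy}
S(\rho)\le1+n+\Big(\frac{\nu+s}2+2^{-\omega n}\Big)n\log d\le sn\log r\ .
\end{equation}
The last inequality holds for $n\ge n_0$ and $d\ge d_0$, because $\log r/\log d\to1$.

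Let $\mu_i$ be the conditional distribution of $Z_i$ given $Z_{<i}$, and let $\sigma_i$ be the average of $\proj{Z_i}$ under $\mu_i$. Denote the pulses by $A_1,\dots,A_n$. Given $Z_{<i}$ the system $A_{<i}$ is pure, so strong subadditivity yields
\begin{align}
S(\rho)&=\sum_iS(A_i|A_{<i})\nonumber\\
&\ge\sum_iS(A_i|A_{<i}Z_{<i})=\sum_i\E\,S(\sigma_i)\ .\label{eq:chain}
\end{align}
Let $P_i$ project onto eigenvectors for the $r$ largest eigenvalues of $\sigma_i$, and put $u_i=\tr\sigma_i(\id-P_i)$. All other eigenvalues are at most $1/r$, so $S(\sigma_i)\ge u_i\log r$. With~\eqref{eq:entropy} and~\eqref{eq:chain} this gives $\sum_i\E u_i\le sn$.

Let $\pi$ be uniform on $\Theta\times[d]$. The relative entropy satisfies $D(\mu\|\pi)\ge(\log e)\,\E_\mu G-\log\E_\pi e^G$ for every real function $G$. Using~\eqref{eq:spread} with $P=P_i$, we get
\[
D(\mu_i\|\pi)\ge\tau(s-u_i)\log e+\Gamma\ .
\]
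The chain rule for relative entropy now gives
\[
\log\frac{(d|\Theta|)^n}{|\cZ(\Pi)|}=\sum_i\E\,D(\mu_i\|\pi)\ge\Gamma n\ .\qedhere
\]
\end{proof}

\subsection{The families of bases}

\begin{proof}[Proof of Lemma~\ref{lem:families}]
For the first family take $\tau=d/s$. If $\psi$ is Haar-random, $u=\bra\psi(\id-P)\ket\psi$ has density
\[
\frac{(d-1)!}{(d-r-1)!\,(r-1)!}\,u^{d-r-1}(1-u)^{r-1}.
\]
Dropping the last factor and integrating over all $u\ge0$ gives
\[
\E\,e^{\tau(s-u)}\le e^ds^{d-r}\prod_{j=r}^{d-1}\frac jd\le s^{d-r}\Big(\frac{ed}r\Big)^r ,
\]
where we used $\sum_{j=r}^{d-1}\ln(j/d)\le d\int_{r/d}^1\ln y\,dy$.

To obtain a finite family, partition the unitary group into $K=2^{O(d^2\log d)}$ cells of diameter at most $1/(2\tau)$ in operator norm. For a cell of Haar measure $p$, include $\lfloor2Kp\rfloor$ copies of the basis formed by the columns of one of its elements. Then $K\le|\Theta|\le2K$, so this cell has probability at most $2p$. Within a cell, $\tau u$ varies by at most $1$ for each column. Thus~\eqref{eq:spread} holds with
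\[
\Gamma=(d-r)\log\frac1s-r\log\frac{ed}r-\log(2e)\ ,
\]
which is $d\log(1/s)-o(d)$.

For the family~\eqref{eq:signs} take $\tau=d/4$ and fix $x$. We have $\bra{\theta,x}P\ket{\theta,x}=\theta^TB\theta/d$, where $B$ is the real part of a unitary conjugate of $P$. Its eigenvalues $\lambda_j$ lie in $[0,1]$ and sum to $r$. Let $g$ be a standard real Gaussian vector. Using $\cosh y\le e^{y^2/2}$, and then $1-\lambda/2\ge2^{-\lambda}$ on $[0,1]$,
\begin{align*}
\E_\theta\,e^{\theta^TB\theta/4}&=\E_g\E_\theta\,e^{g^T\sqrt{B/2}\,\theta}\le\E_g\,e^{g^TBg/4}\\
&=\prod_j(1-\lambda_j/2)^{-1/2}\le2^{r/2}.
\end{align*}
The left side of~\eqref{eq:spread} is therefore at most $e^{-(1-s)d/4}2^{r/2}$.
\end{proof}

\section{Limits on the length}\label{app:limits}

We may assume that honest Bob keeps a record of his input, coins, messages and outcomes, and that he completely measures any system he would discard. We also let him sample an extra variable $\Lambda$ from this record before the waiting time. It has no influence on the protocol.

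In the \emph{coherent execution}, Bob prepares his input $M$ in uniform superposition and keeps his record in a quantum register $B$. He measures only $\Lambda$ and his classical messages. For the analysis we purify Alice into a register $A$. At any stage the state has the form
\[
\ket\Psi=\sum_{t,\lambda}\ket{t,\lambda}\ket{\Psi_{t,\lambda}}_{AB}\ ,
\]
where $t$ now denotes the value of the classical transcript $T$. Sums over a continuous $\lambda$ are integrals. Measuring $B$ reproduces an honest run with uniform input.

We use the following observation~\cite{yao,kremer}. Fix $t$ and expand every transmitted system in a basis. For each choice of basis vectors, Alice's operations produce one vector, which does not depend on what Bob does. Her part of $\Psi_{t,\lambda}$ therefore lies in a subspace $\cA_t$ of dimension at most $2^N$ that depends only on $t$.

\subsection{The attack}

\begin{lemma}\label{lem:attack}
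Suppose that $\Lambda$ has the following two properties.
\begin{enumerate}
\item[(a)] Given Bob's record, it has density at most $2^G$ with respect to a fixed probability measure.
\item[(b)] At the waiting time, $\Psi$ is within distance $1/10$ of a vector whose $(t,\lambda)$-components all have Schmidt rank at most $2^q$.
\end{enumerate}
If the protocol is an admissible $(\ell,\eps)$-commitment against storage of $q$ qubits with $\eps\le1/100$, then $\ell<G+N+14$.
\end{lemma}

\begin{proof}
Assume $\ell\ge G+N+14$. We first ignore the storage bound and consider $\Psi$ at the end of the commit phase.

By security for Bob, $(M,T)$ is $\eps$-close to a uniform string independent of $T$. The pairs $(m,t)$ with $P(m|t)>2^{1-\ell}$ thus have total probability at most $2\eps$. For every other pair, (a) shows that the unnormalized state of $A$ given $(m,t,\lambda)$, taken as a density in $\lambda$, is at most $2^{1-\ell+G}P(t)$ times the projector onto $\cA_t$. On this part of the state, $M$ can be guessed from $T\Lambda A$ with probability at most $2^{1-\ell+G+N}\le2^{-13}$.

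For $f:\{0,1\}^\ell\to\{0,1\}$, let $F_b$ project onto $f(M)=b$, and let $\rho_b$ be the marginal of $F_b\Psi$ on $T\Lambda A$, with $T\Lambda$ classical. By privacy amplification~\cite{renner}, some $f$ satisfies
\[
\|\rho_0-\rho_1\|_1\le2\eps+\sqrt{2\cdot2^{-13}}\le0.04\ .
\]
The marginals of $\Psi$ and $\sqrt2F_b\Psi$ differ by $\pm(\rho_0-\rho_1)$. Apply Uhlmann's theorem and the inequality $\|\sqrt\rho-\sqrt\sigma\|_2^2\le\|\rho-\sigma\|_1$ for each $(t,\lambda)$. This gives a unitary $U_b$ on $B$, controlled by $(t,\lambda)$, with
\[
\|U_b\Psi-\sqrt2F_b\Psi\|\le0.2\ .
\]
Let Bob apply $U_b$, measure his record and open honestly. He succeeds if Alice accepts a string $m$ with $f(m)=b$. By correctness, the failing component has norm at most $0.2+\sqrt{2\eps}<0.35$. The successful component has norm greater than $0.93$.

We now impose the storage bound. At the waiting time Bob knows $(t,\lambda)$. He measures the projector onto the $B$-support of the low-rank component in (b), and gives up if this fails. Otherwise his state has dimension at most $2^q$, so he stores it and resumes afterwards. The projected vector is within $1/10$ of $\Psi$. He therefore succeeds with probability $p_b>0.83^2>2/3$ for either value of $b$.

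His commit strategy does not depend on $b$. Security for Alice thus requires $p_b\le\Pr[f(M^*)=b]+\eps$, and hence $p_0+p_1\le1+2\eps$. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}

\emph{Part (i).} At the waiting time, given $t$ and Bob's record, Alice holds a pure state in $\cA_t$. Let $\Lambda$ be the index of the nearest point in a $(1/10)$-net of the unit sphere of $\cA_t$. Such a net needs at most $21^{2\cdot2^N}$ points, so (a) holds with $G=9\cdot2^N$. Different records are orthogonal. Replacing each of Alice's states by its net point therefore moves $\Psi$ by at most $1/10$, and it makes every $(t,\lambda)$-component a product vector. Lemma~\ref{lem:attack} applies with $q=0$.

\emph{Part (ii).} Let $\Lambda$ list the $n$ projectors that occurred, so that $G=n\log K$. Given $\lambda$, each pulse is prepared in or projected onto a fixed vector. The expansion over transmitted systems then has a single term, and $\Psi_{t,\lambda}$ is a product vector.

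\emph{Part (iii).} Refine Bob's measurements and preparations to rank one. Let $\psi_y$ be the unit vector belonging to his outcome or choice $y$ for a given pulse. He samples a ray $\chi$ uniformly from the cap
\[
\{\chi:|\inp\chi{\psi_y}|^2\ge1-s\}\ .
\]
The cap has Haar measure $s^{d-1}$. Hence $\Lambda=(\chi_1,\dots,\chi_n)$ satisfies (a) with $G=n(d-1)\log(1/s)$. It remains to prove (b).

Let $k_y(\chi)$ be the density of $\chi$ given $y$. Let $\ket{\chi_y}$ be the unit vector on the ray $\chi$ that has positive overlap with $\psi_y$. By symmetry about $\psi_y$, there are constants $\beta\in[\sqrt{1-s},1)$ and $v$ such that
\begin{equation}\label{eq:cap}
\begin{aligned}
\E\ket{\chi_y}&=\beta\ket{\psi_y}\ ,\\
\E\proj{\chi_y}&=v\proj{\psi_y}+(1-v)\id/d\ .
\end{aligned}
\end{equation}
If Bob receives the pulse and uses the POVM $\{c_y\proj{\psi_y}\}$, his coherent step is the isometry
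\[
W=\sum_y\int d\chi\,\sqrt{c_yk_y(\chi)}\;\ket{y,\chi}\bra{\psi_y}\ .
\]
If he sends $\psi_y$ with probability $c_y$, it is
\[
W=\sum_y\int d\chi\,\sqrt{c_yk_y(\chi)}\;\ket{y,\chi}\ket{\psi_y}\ .
\]
Both are controlled by his earlier record, which they preserve. Define $W_0$ by replacing $\psi_y$ with $\chi_y$ in these formulas. For a POVM we have $\sum_yc_y\proj{\psi_y}=\id$ and $\sum_yc_y=d$. In both cases~\eqref{eq:cap} therefore gives
\[
W_0^\dagger W_0=\id\ ,\qquad W_0^\dagger W=\beta\,\id\ .
\]
It follows that $W=\beta W_0+\sqrt{1-\beta^2}\,W_1$, where $W_1$ is an isometry with $W_0^\dagger W_1=0$.

Expanding all $n$ steps in this way, the state at the waiting time is
\[
\Psi=\sum_{J\subseteq[n]}\beta^{n-|J|}(1-\beta^2)^{|J|/2}\,\Psi_J\ ,
\]
where $\Psi_J$ uses $W_1$ on the pulses in $J$ and $W_0$ on the rest. All other steps are isometries, including the copying of messages into the transcript. Thus each $\Psi_J$ is a unit vector. For $J\ne J'$, consider the last pulse on which they differ. The later isometries cancel in the inner product, leaving a factor $W_0^\dagger W_1$ or its adjoint. So the $\Psi_J$ are orthonormal.

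Since $1-\beta^2\le s$, Hoeffding's inequality shows that the terms with $|J|>sn+2\sqrt n$ have total squared norm at most $e^{-8}<1/100$. We drop them. In a $(t,\lambda)$-component of $\Psi_J$, each pulse $i\notin J$ is prepared in or projected onto the fixed ray $\chi_i$, with a phase that depends only on Bob's record. This component therefore has Schmidt rank at most $d^{|J|}$. The remaining sum has components of Schmidt rank at most
\[
2^nd^{\,sn+2\sqrt n}=d^{\nu n}.
\]
This proves (b), and Lemma~\ref{lem:attack} gives the claim.\qed

\section{Oblivious transfer}\label{app:ot}

We use the fully randomized oblivious transfer of~\cite{kww,mw}, for $L$ instances jointly and with the possibility of aborting.

\begin{definition}
A protocol implements \emph{$L$ randomized oblivious transfers with error $\eps$} if, in each case below, its final state is $\eps$-close to a marginal of an ideal state with the stated property.

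\textbf{Correctness:} If both parties are honest, the bits $S_0^i,S_1^i,C_i$ are uniform and independent, and $Y_i=S^i_{C_i}$.

\textbf{Security for Alice:} If Alice is honest, there are classical bits $C_i$ such that, unless she aborts, the string $(S^i_{1-C_i})_i$ is uniform and independent of Bob's system together with $(C_i,S^i_{C_i})_i$.

\textbf{Security for Bob:} If Bob is honest, there are classical bits $S^i_0,S^i_1$ such that, unless the protocol aborts, $Y_i=S^i_{C_i}$ and the string $(C_i)_i$ is uniform and independent of Alice's system together with $(S^i_0,S^i_1)_i$.
\end{definition}

To prove Theorem~\ref{thm:ot}, let $k$ be a large constant times $\kappa+\log L$. Use Theorem~\ref{thm:com} with $\nu=1/2$, the family~\eqref{eq:signs}, and
\[
d=\max\{d_0,12L\}\ ,\quad n=\max\{n_0,k,\lceil2q/\log d\rceil\}\ .
\]
Each run commits to at least $2L$ bits against $q$ qubits of storage, with error $2^{-\Omega(k)}$. The setup uses $kn\log d=O(kq+k^3)$ qubits. Every error term below is at most $(k+L)2^{-\Omega(k)}$, so their sum is at most $2^{-\kappa}$.

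\subsection{Security for Bob}

Consider one commitment. Bob can postpone measuring its pulses until the opening. The hiding argument of Section~\ref{sec:com} shows that $\tilde m$ is then $2^{-n}$-close to uniform, even given $m$, the unmeasured pulses, the other runs and Alice's system. Given these and all commit messages, $\theta^n$ is uniform among the strings that agree with the two replies and satisfy $f(\theta^n)=m\oplus\tilde m$.

Up to error $2^{-n}$, Bob may therefore compute his replies from a dummy string and send a uniform $\tilde m$. He samples a consistent $\theta^n$ and measures the pulses only if he is asked to open. We make this replacement in all $k$ runs.

Now Bob need not measure a column of the BB84 array until it is opened. For the unopened columns he can wait for Alice's bases. His own bases there are uniform, so each partition $(I_0^i,I_1^i)$ is uniform and independent of $C_i$. His outcomes on $I^i_{1-C_i}$ are never used, so he may measure all unopened qubits in the bases that Alice announced. Let $S^i_b$ be the parity of these outcomes on $I^i_b$. In this experiment the bits $C_i$ can be drawn last, and $Y_i=S^i_{C_i}$. This is the required ideal state.

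\subsection{Security for Alice}

We use the sampling method of Bouman and Fehr~\cite{bf}, with a parity in place of a hash function as in~\cite{abkk}.

For each run of Protocol~1, regard Alice's part in all other runs and in the BB84 transmission as part of Bob's strategy. This adds no quantum memory at the waiting time. Theorem~\ref{thm:com} thus defines values $(\hat\alpha_{ij},\hat y_{ij})$ before $\cT$ is chosen. Except with probability $k2^{-\Omega(k)}$, every accepted opening agrees with them. Up to this error we may let Alice use these values in her test.

Let Alice send halves of EPR pairs, and choose her bases only after the commitments. For her qubit $(i,j)$, use the basis $\hat\alpha_{ij}$ as reference basis, labelled so that $\ket0$ corresponds to the outcome $\hat y_{ij}$. Let $\Pi$ project onto the arrays with fewer than $k/20$ ones in every row.

Passing the test projects onto $\ket0$ at every entry with $j\in\cT$ and $\alpha_{ij}=\hat\alpha_{ij}$. Within a row, each entry is tested in this way independently with probability $1/4$. This projection commutes with $\Pi$, and both commute with Bob's operations. The expected weight that passes the test and lies outside $\Pi$ is therefore at most $L(3/4)^{k/20}$. Inserting $\Pi$ changes the non-aborting state by at most $2\sqrt{L(3/4)^{k/20}}$ in trace norm.

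Let $D_i$ be the set of $j\notin\cT$ with $\alpha_{ij}\ne\hat\alpha_{ij}$. By Hoeffding's inequality, all these sets have at least $k/5$ elements, except with probability $Le^{-k/200}$. We define the ideal state by inserting $\Pi$ and keeping this event, and count the remaining weight as an abort. Choose $C_i$ so that $I^i_{1-C_i}$ contains at least half of $D_i$.

Fix all the classical data, including the partitions. Each output bit of Alice is the outcome of a Pauli observable, and different output bits involve disjoint qubits. The observable for $S^i_{1-C_i}$ flips at least $k/10$ entries of row $i$ in the reference basis. So does any product $O$ of output observables that includes it. Two rows with fewer than $k/20$ ones differ in fewer than $k/10$ places, and hence $\Pi O\Pi=0$.

Regard Bob's unnormalized state as a function of Alice's output bits. We have shown that all its Fourier coefficients involving some $S^i_{1-C_i}$ vanish. The function therefore does not depend on these bits, which is the required property.

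\subsection{Correctness}

If both parties are honest, all openings succeed except with probability $k2^{-\Omega(k)}$. The BB84 test then passes and $Y_i=S^i_{C_i}$. All the sets $I^i_b$ are nonempty except with probability $2L(3/4)^k$. In that case Alice's outputs are parities of disjoint nonempty sets of uniform bits, independent of the $C_i$. This completes the proof of Theorem~\ref{thm:ot}.\qed

\end{document}
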